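# The Worst-Case Cost of Projection in Adaptive Filters with an Interior Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The least mean square (LMS) algorithm is often projected onto a compact convex set $G$. We determine what this costs when the optimum lies at a fixed positive distance inside $G$. The noise is i.i.d., has finite variance and is independent of the input, and there are at least two coefficients. The gains and averaging weights are arbitrary but fixed in advance.

In the worst case over bounded i.i.d. regressors, the excess mean square error after $n$ steps is known to be $O(1/n)$ without projection. With projection, we find the best attainable order for every $G$ and every noise law. It is $(\log n)/n$ for bounded or Gaussian noise, and $n^{-1+1/p}$ for tails of order $x^{-p}$, $p>2$. The shape of $G$ affects only the constants.

The lower bound uses an input whose conditioning worsens with $n$. It also holds for a tapped delay line clipped to a box. For power tails and i.i.d. regressors, it extends to gains which depend on past data.

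## Introduction

Let $\psi_k\in\mathbb R^r$ be the regressor, $d_k=\psi_k'\theta$ the output of the system to be identified, and $\rho_k$ the observation noise. For a tapped delay line with input $\{u_k\}$, we have $\psi_k=(u_k,\dots,u_{k-r+1})'$. Write $\pi_G(x)$ for the point of $G$ nearest to $x$. The projected LMS algorithm is

$$X_{k+1}=\pi_G\big(X_k-a_k\psi_k(\psi_k'X_k-d_k-\rho_k)\big),\qquad a_k\ge0. \tag{1.1}$$

An estimate $x$ is judged by its excess mean square error

$$f(x)=(x-\theta)'R(x-\theta),\qquad R=E\psi_k\psi_k'.$$

Kushner [1] treats the convergence of (1.1) when $G$ is a box. He remarks that if $\theta$ is interior, then the rate results of [2] for the unprojected algorithm apply. He also argues that projection makes the usual assumption of bounded iterates a mild one. These statements concern one fixed input as $n\to\infty$.

For the unprojected algorithm, much more is now known. Averaging the iterates gives asymptotic efficiency [3]. For i.i.d. data with $|\psi_k|\le1$ and unit noise variance, Bach and Moulines [4] showed that averaging with a constant gain gives an error $O((r+|X_0-\theta|^2)/n)$, however badly $R$ is conditioned. We ask whether the remark in [1] can be strengthened in the same way. It cannot, and the loss can be computed up to constants.

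The general theory of projected stochastic gradients [5] gives the bound $O(n^{-1/2})$, uniformly in $R$. A bound $O(1/n)$ under strong convexity is in [6]. The closest earlier work is that of Flammarion and Bach [7]. They note that the averaged projected algorithm with a fixed constant gain need not converge, and they obtain $O(1/n)$ with a different algorithm, dual averaging, whose internal state is not confined to $G$. Logarithmic lower bounds for particular gain sequences are in [8], [9]. The examples of [8] have a boundary optimum or a nonsmooth loss, and a change of averaging weights removes their logarithm. Here the loss is quadratic, the optimum is interior, and one input defeats all choices of gains and weights.

The mechanism is easiest to see in the box. Suppose that the input is nearly constant. A rare excursion of the noise then drives the iterate toward a corner at which all taps are equal. This erases what has been learned about the differences between the taps, and these are learned very slowly. Small gains make the erasures rare, but they also slow the learning.

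Section 2 gives the assumptions and defines the rate. The lower bound is proved in Section 3. Section 4 extends it to adaptive gains when the noise has power tails. Section 5 shows that a constant gain attains the bound for i.i.d. regressors, and that the unprojected algorithm has error $O(1/n)$ on the inputs used for the lower bound.

## 2. Assumptions and the Rate

Throughout, $r\ge2$, and $G\subset\mathbb R^r$ is compact and convex, with nonempty interior and diameter $\Delta$. The points $X_0,\theta\in G$ are nonrandom. The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $G$ (including $r$) and the noise law.

**A1.** The $\rho_k$ are i.i.d. and independent of $\{\psi_k\}$, with $E\rho_k=0$ and $E\rho_k^2=1$.

**A2.** The $\psi_k$ are i.i.d., $|\psi_k|\le1$, and $R$ is positive definite.

Other noise variances are covered by rescaling $G$. For the lower bounds, fix a line $L$ through two points of $G$ at distance $\Delta$. Let $w$ be a unit vector along $L$.

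**A3.** $\psi_k=\kappa(w+b\eta_k)$, where $0<\kappa,b\le1/2$. The sequence $\{\eta_k\}$ is stationary, with $|\eta_k|\le1$, $E\eta_k=0$ and $E\eta_k\eta_k'=I/r$. Each $\eta_k$ is independent of $\{\eta_i:i\le k-r\}$.

Under (A3), $R=\kappa^2(ww'+b^2I/r)$. There are two cases of interest.

- If the $\eta_k$ are i.i.d., then (A2) also holds.
- Let $G=[-B,B]^r$, and let $L$ be its main diagonal. Then (A3) holds for the tapped delay line with input
$$u_k=\kappa r^{-1/2}(1+b\zeta_k), \tag{2.1}$$
where the $\zeta_k$ are independent fair signs. This is the setting of [1], with covariances which vanish beyond lag $r$.

Define $Q(x)=\Pr\{|\rho_0|>x\}$ and

$$H(m)=\sup_{0<x\le m}\Big(\frac{xQ(x)}{e}\Big)^{m/x},\qquad \varepsilon_n=\inf_{m\ge1}\Big\{\frac mn+H(m)\Big\}. \tag{2.2}$$

Informally, $H(m)$ measures the chance that $m$ noise samples have a sum of order $m$ because $m/x$ of them have size $x$. The competition between a few large samples and many small ones is classical in large deviation theory [10].

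Fix $x_0\in(0,1]$ and $p_0\in(0,1/2]$ such that $\Pr\{\rho_0>x_0\}\ge p_0$ and $\Pr\{\rho_0<-x_0\}\ge p_0$. Put

$$J(x)=\log\frac{e}{xQ(x)},\qquad x_1=\frac{x_0}{J(x_0)}.$$

Since $xQ(x)\le\min(1,1/x)$, we have $J\ge1$ and $x_1\le x_0$. Also $H(m)=\exp(-m\inf_{x\le m}J(x)/x)$. For $x<x_1$ we have $J(x)/x>J(x_0)/x_0$, so the supremum in (2.2) can be restricted to $x_1\le x\le m$. Since $(1+\log x)/x$ decreases on $[1,\infty)$,

$$e^{-m/x_1}\le H(m)\le\frac1{em},\qquad\text{and hence}\qquad \frac{c\log(n+1)}{n}\le\varepsilon_n\le\frac2{\sqrt n}. \tag{2.3}$$

The main examples are as follows.

| Noise | Order of $\varepsilon_n$ |
|---|---|
| Some exponential moment is finite (e.g., bounded or Gaussian) | $(\log n)/n$ |
| $-\log Q(x)\asymp x^\alpha$ as $x\to\infty$, $0<\alpha<1$ | $(\log n)^{1/\alpha}/n$ |
| $Q(x)\asymp x^{-p}$ as $x\to\infty$, $p>2$ | $n^{-1+1/p}$ |

In the first case $J(x)\ge cx$, so $-\log H(m)\asymp m$. In the second, $J(x)\ge cx^\alpha$ and $J(m)\le Cm^\alpha$, so $-\log H(m)\asymp m^\alpha$. In the third, $J(x)=(p-1)\log x+O(1)$ for $x\ge1$, and $((p-1)\log x-C)/x$ is eventually decreasing, so $H(m)\asymp m^{1-p}$.

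## 3. A Lower Bound for Arbitrary Gains

**Theorem 1.** *Assume (A1). There are $\kappa\in(0,1/2]$ and $C_0\ge2\Delta^2$, depending only on $G$ and the noise law, with the following property. Let (A3) hold with this $\kappa$, and let $X_0\in L\cap G$. Then, for every nonrandom sequence $a_k\ge0$ and every $n\ge1$,*

$$\max_{k\le n}E\operatorname{dist}(X_k,L)^2\le C_0b^2/\varepsilon_n. \tag{3.1}$$

*In particular, suppose that $\ell=\operatorname{dist}(\theta,L)>0$, and take $b^2=\ell^2\varepsilon_n/(4C_0)$. Then, for all such gains and all nonrandom weights $\omega_k\ge0$ with sum one,*

$$Ef\Big(\sum_{k=0}^n\omega_kX_k\Big)\ge\frac{\kappa^2\ell^4}{16rC_0}\,\varepsilon_n. \tag{3.2}$$

The gains need not be bounded or monotone. They may be chosen with knowledge of $n$, $R$ and $\theta$. For the box and the input (2.1), the theorem applies with $X_0=0$ to every $\theta\in G$ whose taps are not all equal.

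**Proof.** Place the origin midway between the two points which define $L$. Set $P=I-ww'$ and $Y_k=|PX_k|=\operatorname{dist}(X_k,L)$. We use two facts, which are proved after the main argument.

(i) For $x\in\mathbb R^r$ and $\nu=w'(x-\pi_G(x))$,

$$\Big(1+\frac{|\nu|}{2\Delta}\Big)|P\pi_G(x)|\le|Px|.$$

(ii) There are $\gamma,c>0$, depending only on the noise law, with the following property. Let $h_k\ge0$ be finitely many numbers with $\sum h_k\le2$. Suppose that those which are at least $12/(n\varepsilon_n)$ have sum at least $1/2$. Then

$$\Pr\Big\{\Big|\sum h_k\rho_k\Big|\ge\gamma\Big\}\ge c\,\varepsilon_n.$$

Choose $T=\max(8\Delta/\gamma,\,6\Delta/x_0)$ and $\kappa=\min(1/2,\,\gamma/(8\Delta))$. Write

$$g_k=\kappa a_k,\qquad \phi_k=w+b\eta_k,\qquad s_k=g_k\big(\kappa\phi_k'(X_k-\theta)-\rho_k\big).$$

Then $X_{k+1}=\pi_G(X_k-s_k\phi_k)$ and $|\kappa\phi_k'(X_k-\theta)|\le2\kappa\Delta$. By (i),

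$$\Big(1+\frac{|\nu_k|}{2\Delta}\Big)Y_{k+1}\le|PX_k-bs_kP\eta_k|\le Y_k+b|s_k|, \tag{3.3}$$

where

$$\nu_k=w'(X_k-X_{k+1})-s_k(1+bw'\eta_k). \tag{3.4}$$

If $|s_k|\ge6\Delta$, then $|\nu_k|\ge|s_k|/2-\Delta\ge|s_k|/3$. The factor on the left of (3.3) is then at least $\max(2,|s_k|/(6\Delta))$. Thus, whatever the gain,

$$Y_{k+1}\le\chi_kY_k+6\Delta b, \tag{3.5}$$

where $\chi_k=1/2$ if $|s_k|\ge6\Delta$ and $\chi_k=1$ otherwise.

It suffices to bound $EY_n^2$, since the gains from any earlier time onward can be replaced by zero. Call an index $k$ *large* if $g_k>T$. Divide $\{0,\dots,n-1\}$ into blocks, from left to right.

- A large index starts a *burst*. The burst includes the next $r-1$ indices, but stops early before another large index or at time $n$.
- Any other starting index begins an *ordinary block*. This continues until its sum of $g_k$ reaches $T$, in which case it is *complete*. It also stops early before a large index or at time $n$.

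An ordinary block has $\sum g_k\le2T$. If $k$ belongs to an ordinary block, then no index in $[k-r+1,k]$ is large.

*Bursts.* Let $[i,j)$ be a burst. Every real $t$ satisfies $\Pr\{|\rho_i-t|>x_0\}\ge p_0$, and $g_ix_0>6\Delta$. Hence, given $(X_i,\eta_i)$, we have $\chi_i=1/2$ with probability at least $p_0$. By (3.5), $Y_j\le\chi_iY_i+6r\Delta b$. Using $(x+y)^2\le(1+p_0/4)x^2+Cy^2$, we get

$$EY_j^2\le(1-p_0/2)EY_i^2+Cb^2. \tag{3.6}$$

*Ordinary blocks.* Let $E_\rho$ denote expectation given the entire noise sequence. For $k$ in an ordinary block, put $k'=\max(0,k-r+1)$ and $N_k=1+\sum_{l=k'}^k|\rho_l|$. We claim that

$$E_\rho Y_{k+1}^2\le E_\rho Y_k^2+Cb^2g_kN_k^2. \tag{3.7}$$

By (3.3),

$$Y_{k+1}^2\le Y_k^2-2bs_k\eta_k'PX_k+b^2s_k^2,$$

and $s_k^2\le Cg_kN_k^2$. To treat the middle term, start from $X_{k'}$ and perform steps $k',\dots,k-1$ with each $\phi_l$ replaced by $w$. Call the result $\tilde X$. Given the noise, $\tilde X$ is independent of $\eta_k$.

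When $g_l\le T$, step $l$ is Lipschitz with constant $C$ in the state and $C(1+|\rho_l|)$ in $\phi_l$. Hence $|X_k-\tilde X|\le CbN_k$. With $\tilde s=g_k(\kappa w'(\tilde X-\theta)-\rho_k)$, it follows that

$$|s_kPX_k-\tilde sP\tilde X|\le Cbg_kN_k^2,\qquad E_\rho[\tilde s\,\eta_k'P\tilde X]=0.$$

This proves (3.7). Since $EN_k^2\le C$, every ordinary block $[i,j)$ satisfies

$$EY_j^2\le EY_i^2+Cb^2. \tag{3.8}$$

Call a complete block *fast* if its terms with $g_k\ge12T/(n\varepsilon_n)$ have sum at least $T/2$, and *slow* otherwise. All the terms below this threshold together have sum at most $12T/\varepsilon_n$. So there are at most $24/\varepsilon_n$ slow blocks.

Let $[i,j)$ be fast, and let $A=\{|\sum g_k\rho_k|\ge\gamma T\}$, where the sums run over the block. Applying (ii) to $h_k=g_k/T$ gives $\Pr(A)\ge c\varepsilon_n$. We claim that, on $A$,

$$Y_j\le\tfrac12Y_i+b\sum|s_k|. \tag{3.9}$$

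If $b\sum|s_k|\ge\Delta$, this holds because $Y_j\le\Delta$. Otherwise, note that on $A$

$$\Big|\sum s_k\Big|\ge\gamma T-4\kappa\Delta T\ge\gamma T/2\ge4\Delta.$$

Summing (3.4) gives $\sum|\nu_k|\ge2\Delta$. Therefore $\prod(1+|\nu_k|/(2\Delta))\ge2$, and iteration of (3.3) gives (3.9).

Use the square of (3.9) on $A$, and use (3.7) off $A$. The event $A$ is determined by the noise, so

$$E_\rho Y_j^2\le(1-\tfrac12 1_A)E_\rho Y_i^2+Cb^2\sum g_kN_k^2.$$

The variable $E_\rho Y_i^2$ depends only on the noise before time $i$, and so is independent of $A$. Thus a fast block satisfies

$$EY_j^2\le(1-c\varepsilon_n)EY_i^2+Cb^2. \tag{3.10}$$

*Assembly.* An incomplete ordinary block either comes last or is followed by a burst. In the second case, merge it with that burst. By (3.6), (3.8) and $\varepsilon_n\le2$, every block now satisfies (3.10), except for the slow blocks and possibly the last one. These exceptions satisfy (3.8). Since $Y_0=0$,

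$$EY_n^2\le Cb^2\Big(\frac1{c\varepsilon_n}+\frac{24}{\varepsilon_n}+1\Big),$$

which gives (3.1).

The stated choice of $b$ is at most $1/2$, because $C_0\ge2\Delta^2$. For $\bar X=\sum\omega_kX_k$, convexity and (3.1) give $E|P\bar X|^2\le\ell^2/4$. Hence $E|P(\bar X-\theta)|^2\ge\ell^2/4$. Since $R\succeq(\kappa^2b^2/r)I$, (3.2) follows.

*Proof of (i).* Let $y=\pi_G(x)$. Replacing $w$ by $-w$ if necessary, assume $\nu\ge0$. Both points $\pm\Delta w/2$ belong to $G$. From $|y+\Delta w/2|\le\Delta$ we get $w'y\le\Delta/2$ and

$$|Py|^2\le\Delta^2-(w'y+\Delta/2)^2\le2\Delta(\Delta/2-w'y).$$

The projection satisfies $(x-y)'(y-\Delta w/2)\ge0$. Therefore

$$(Px-Py)'Py\ge\nu(\Delta/2-w'y)\ge\nu|Py|^2/(2\Delta).$$

Now (i) follows from the Cauchy–Schwarz inequality.

*Proof of (ii).* We use symmetrization and a change of measure of Cramér's type. Let $\rho_k^s$ be $\rho_k$ minus an independent copy, and let $S=\sum h_k\rho_k^s$. The copy has the sign opposite to that of $\rho_k$ with probability at least $p_0$. Hence $\Pr\{|\rho_k^s|>x\}\ge p_0Q(x)$. Put

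$$\epsilon=\varepsilon_n/3,\qquad c_0=p_0x_1,\qquad t=c_0/32.$$

Since $\Pr\{|S|\ge t\}\le2\Pr\{|\sum h_k\rho_k|\ge t/2\}$, it is enough to show that $\Pr\{|S|\ge t\}\ge c\epsilon$. We can then take $\gamma=t/2$.

Consider an index with $h_k\ge12/(n\varepsilon_n)$. The number $m_k=6/h_k$ lies in $[3,n\varepsilon_n/2]$, so (2.2) gives $H(m_k)\ge\varepsilon_n/2$. Choose $y_k\in[x_1,m_k]$ with $(y_kQ(y_k)/e)^{m_k/y_k}\ge\epsilon$. Set $z_k=h_ky_k\le6$ and $q_k=c_0/y_k<1$. Then

$$\epsilon^{z_k/6}\le\frac{y_kQ(y_k)}e\le\frac12,\qquad \Pr\{h_k|\rho_k^s|>z_k\}\ge q_k\epsilon^{z_k/6}. \tag{3.11}$$

Divide these indices into two classes, according as $z_k\ge t$ or $z_k<t$. At least one class has $\sum h_k\ge1/4$.

Suppose that the first class does. For its members, (3.11) gives $\Pr\{h_k|\rho_k^s|>t\}\ge c_0h_k\epsilon/6$. A sum of independent symmetric variables exceeds $t$ in absolute value with at least half the probability that some term does [11, Section V.5]. Hence

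$$\Pr\{|S|>t\}\ge\tfrac12(1-e^{-c_0\epsilon/24})\ge c\epsilon.$$

Suppose instead that the second class does. Let $\tilde\Pr$ be the law of a random subset $\mathcal I$ of this class which contains each $k$ independently with probability $q_k$. Under this law, $z(\mathcal I)=\sum_{k\in\mathcal I}z_k$ has mean $M=c_0\sum h_k\in[8t,2]$, the sum being over the class. Its variance is at most $tM\le M^2/8$. By Chebyshev's inequality,

$$\tilde\Pr\{t\le z(\mathcal I)\le3\}\ge1/2.$$

Return to the original probability space. By thinning the events in (3.11), mark each index of the class with probability exactly $q_k\epsilon^{z_k/6}$. The marks are independent, they do not involve the signs of the $\rho_k^s$, and a marked index has $h_k|\rho_k^s|>z_k$.

Fix a set $\mathcal I$ with $t\le z(\mathcal I)\le3$. The probability that $\mathcal I$ is the marked set and that all its $\rho_k^s$ are positive is

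$$\prod_{k\in\mathcal I}\frac{q_k\epsilon^{z_k/6}}2\prod_{k\notin\mathcal I}\big(1-q_k\epsilon^{z_k/6}\big)\ \ge\ \epsilon^{z(\mathcal I)/3}\,\tilde\Pr(\mathcal I)\ \ge\ \epsilon\,\tilde\Pr(\mathcal I).$$

Given this event, the marked terms of $S$ have sum at least $t$, and the sum of all the other terms is symmetric. Summing over $\mathcal I$ gives $\Pr\{S\ge t\}\ge\epsilon/4$. Q.E.D.

## 4. Gains Which Depend on the Past

For power tails, a single noise sample causes the erasure, and the past gives no warning of it. The lower bound then holds for adaptive gains and for any data-dependent choice of averaging weights.

**Theorem 2.** *Assume (A1), with $\inf_{x\ge1}x^pQ(x)>0$ for some $p>2$. Assume (A3), with i.i.d. $\eta_k$ and the $\kappa$ of Theorem 1, and let $X_0\in L\cap G$. Let each $a_k\ge0$ be any measurable function of $\{\psi_i,\rho_i:i<k\}$. Then, with $C$ depending also on $p$,*

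$$\Pr\Big\{\max_{k\le n}\operatorname{dist}(X_k,L)\ge t\Big\}\le Cnb^{2p/(p-1)}/t^4,\qquad t>0. \tag{4.1}$$

*In particular, suppose that $\theta\notin L$. There are $c_1,c_2>0$, independent of $n$ and the gain rule, for which the following holds when $b^2=c_1n^{-1+1/p}$. With probability at least $1/2$, every $x$ in the convex hull of $X_0,\dots,X_n$ has $f(x)\ge c_2n^{-1+1/p}$.*

**Proof.** Keep the notation of Section 3, and let $E_k$ denote expectation given the data before time $k$. We show that

$$E_kY_{k+1}^4\le Y_k^4+Cb^{2p/(p-1)}. \tag{4.2}$$

Note that $b^4\le b^{2p/(p-1)}$. If $g_k>T$, then $E_k\chi_k^4\le1-15p_0/16$. In this case (4.2) follows from (3.5) and $(x+y)^4\le(1+p_0/2)x^4+Cy^4$.

Now let $g_k\le T$, and put $A=\{g_k|\rho_k|>6\Delta+2\kappa\Delta T\}$. Its conditional probability is at least $cg_k^p$. On $A$, (3.5) gives $Y_{k+1}^4\le Y_k^4/2+Cb^4$. Off $A$, we have $|s_k|\le C$, and (3.3) gives

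$$Y_{k+1}^4\le Y_k^4-4bY_k^2s_k\eta_k'PX_k+C(b^2s_k^2Y_k^2+b^4).$$

Given the past and $\rho_k$, the mean of $s_k\eta_k$ is $g_k\kappa b(X_k-\theta)/r$. Also $E_ks_k^2\le Cg_k$. Therefore

$$E_kY_{k+1}^4\le Y_k^4-cg_k^pY_k^4+Cg_kb^2Y_k^2+Cb^4.$$

Since $Y_k\le\Delta$ and $p>2$, we have $Y_k^2\le CY_k^{4/p}$. Young's inequality, applied to the product $(g_kY_k^{4/p})\,b^2$, now gives (4.2).

Thus $Y_k^4+C(n-k)b^{2p/(p-1)}$, $k\le n$, is a nonnegative supermartingale. Its maximal inequality is (4.1).

For the last assertion, take $t=\operatorname{dist}(\theta,L)/2$, and choose $c_1$ so small that $b\le1/2$ and the right side of (4.1) is at most $1/2$. If all the iterates are within $t$ of $L$, then so is their convex hull, and $f\ge\kappa^2b^2t^2/r$ on it. Q.E.D.

## 5. Constant $a_k\equiv a>0$

Write $\bar X_n=n^{-1}\sum_{k<n}X_k$. The next proof compares the iterates with a linear recursion, an idea used in [4] and, in a related form, in [7].

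**Theorem 3.** *Assume (A1) and (A2), and let $\operatorname{dist}(\theta,\partial G)\ge\delta>0$. For each $n$ there is a constant gain $a$, depending only on $n$, $\delta$, $G$ and the noise law, such that (1.1) satisfies*

$$Ef(\bar X_n)\le C\varepsilon_n.$$

*Here $C$ depends only on $\delta$, $G$ and the noise law.*

**Proof.** Put $\epsilon=2\varepsilon_n$. Since $f\le\Delta^2$ on $G$, we may assume $\epsilon\le1/e$. Choose $m\ge1$ with $m/n+H(m)\le\epsilon$, and set $\lambda=m^{-1}\log(1/\epsilon)$. By (2.2) and (2.3),

$$xQ(x)\le e^{1-\lambda x}\ \ (0<x\le m),\qquad mQ(m)\le e\epsilon,\qquad\lambda\le1/x_1,\qquad m\epsilon\le n\epsilon^2\le16. \tag{5.1}$$

Take $a=1/(K^2m)$, where the constant $K\ge2$ is chosen below. Let $\rho_k^*=\rho_k1_{\{|\rho_k|\le m\}}$ and $\mu=E\rho_k^*$. By (A1) and the Cauchy–Schwarz inequality, $\mu^2\le Q(m)$. Define

$$\xi_k=\psi_k\big(\rho_k^*-\mu-\psi_k'(X_k-\theta)\big)+R(X_k-\theta),$$

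$$U_0=0,\qquad U_{k+1}=(I-aR)U_k+a\xi_k.$$

The $\xi_k$ are martingale differences, with $E_k\xi_k\xi_k'\preceq(1+\Delta^2)R$. The average of $U_0,\dots,U_{n-1}$ is

$$\bar U_n=\frac1n\sum_{j<n}R^{-1}\big(I-(I-aR)^{n-1-j}\big)\xi_j.$$

Since $0\prec aR\preceq I$, orthogonality gives

$$E\,\bar U_n'R\bar U_n\le r(1+\Delta^2)/n. \tag{5.2}$$

*Tails of $U_k$.* By (5.1),

$$E(\rho_0^*)^2e^{\lambda|\rho_0^*|/2}\le\int_0^m(2x+\lambda x^2/2)e^{\lambda x/2}Q(x)\,dx\le 6e/\lambda. \tag{5.3}$$

Let $v$ be a unit eigenvector of $R$ with eigenvalue $\sigma$. Then $v'\xi_k=Z-E_kZ$ for a variable $Z$ with $|Z|\le|v'\psi_k|(|\rho_k^*|+1+\Delta)$. Let $|t|\le\lambda/2$. Using (5.3), the bound on $\lambda$, and the independence of $\psi_k$ and $\rho_k$, we get

$$\log E_ke^{tv'\xi_k}\le E_k(e^{tZ}-1-tZ)\le t^2E_kZ^2e^{|tZ|}\le C_1t^2\sigma/\lambda,$$

where $C_1$ does not depend on $K$.

Put $\tau=K\log(1/\epsilon)$, so that $\tau a=\lambda/K\le\lambda/2$. Since $\sum_j(1-a\sigma)^{2j}\le1/(a\sigma)$, successive conditioning gives

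$$Ee^{\pm\tau v'U_k}\le\exp(C_1\tau^2a/\lambda)=\epsilon^{-C_1}.$$

Hence $\Pr\{|U_k|>s\}\le2r\epsilon^{Ks/\sqrt r-C_1}$. Choose $K$ so that $K\delta/\sqrt r\ge C_1+2$. Integration of the tail then gives

$$E(\Delta+|U_k|)^21_{\{|U_k|>\delta\}}\le C\epsilon^2. \tag{5.4}$$

*Comparison with $X_k$.* Set $D_k=X_k-\theta-U_k$. We always have $|D_{k+1}|\le\Delta+|U_{k+1}|$. If $|\rho_k|\le m$ and $|U_{k+1}|\le\delta$, then $\theta+U_{k+1}\in G$. Since $\pi_G$ is nonexpansive, in that case

$$|D_{k+1}|\le|(I-aR)D_k+a\mu\psi_k|.$$

For every vector $x$, $|E\psi_k'x|\le(x'Rx)^{1/2}$. Therefore

$$E_k|(I-aR)D_k+a\mu\psi_k|^2\le|D_k|^2-\tfrac a2D_k'RD_k+3a\mu^2.$$

Adding the contributions of the two exceptional events, and using (5.4), we obtain

$$E|D_{k+1}|^2\le E|D_k|^2-\tfrac a2ED_k'RD_k+C\big(Q(m)+\epsilon^2\big).$$

Summation and (5.1) give

$$\frac1n\sum_{k<n}ED_k'RD_k\le C\Big(\frac mn+mQ(m)+m\epsilon^2\Big)\le C\epsilon.$$

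The theorem follows from this, (5.2) and convexity. Q.E.D.

**Corollary.** *Assume (A1), and let $\delta>0$ be less than the inradius of $G$. Then*

$$\inf_{\{a_k\},\{\omega_k\}}\ \sup\ Ef\Big(\sum_{k=0}^n\omega_kX_k\Big)\asymp\varepsilon_n.$$

*The infimum is over nonrandom gains $a_k\ge0$ and nonrandom weights $\omega_k\ge0$ with sum one. The supremum is over inputs satisfying (A2), points $X_0\in G$, and $\theta\in G$ with $\operatorname{dist}(\theta,\partial G)\ge\delta$. The constants depend only on $\delta$, $G$ and the noise law.*

Indeed, the admissible $\theta$ form a set with nonempty interior, so one of them lies off $L$. Apply Theorem 1 with i.i.d. $\eta_k$, and Theorem 3.

Without projection, the same quantity is $O(1/n)$ by [4]. That result assumes independent regressors, so it does not cover the delay line (2.1). The next theorem does.

**Theorem 4.** *Assume (A1) and (A3). Delete $\pi_G$ from (1.1) and take $a_k\equiv1$. Then*

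$$Ef(\bar X_n)\le C(1+|X_0-\theta|^2)/n,$$

*where $C$ depends only on $\kappa$ and $r$, and not on $b$.*

**Proof.** Consider the homogeneous recursion $D_{k+1}=(I-\psi_k\psi_k')D_k$, where $D_0$ is determined by the input before time $0$. It satisfies

$$|D_{k+1}|^2\le|D_k|^2-(\psi_k'D_k)^2,\qquad |\psi_{k+r-1}'D_k|\le\sum_{i=k}^{k+r-1}|\psi_i'D_i|.$$

Since $\psi_{k+r-1}$ is independent of $D_k$,

$$\frac{\kappa^2b^2}rE|D_k|^2\le ED_k'RD_k\le r\big(E|D_k|^2-E|D_{k+r}|^2\big). \tag{5.5}$$

First take $D_0=X_0-\theta$. By (5.5) and convexity, the initial condition contributes at most $r^2|X_0-\theta|^2/n$ to $Ef(\bar X_n)$.

Next take $D_0=\psi_{-1}$, which gives the response to one noise sample. Then $|D_k|\le1$, $|PD_0|\le b$, and

$$|w'D_{k+1}|\le(1-\kappa^2)|w'D_k|+3\kappa^2b|D_k|, \tag{5.6}$$

$$|PD_{k+1}-PD_k|\le\kappa^2b(|w'D_k|+b).$$

These inequalities give $|w'D_k|\le(1-\kappa^2)^k+3b$ and $|PD_k|\le2b+4b^2k$. Hence $|D_k|\le(1-\kappa^2)^k+Cb$ for $k\le k_0=\lceil1/b\rceil$, and $|D_{k_0}|\le Cb$.

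Write $\|\cdot\|$ for the $L^2$ norm. By (5.5), $\|D_k\|\le Cb\,e^{-cb^2(k-k_0)}$ for $k\ge k_0$. Thus $\sum_k\|D_k\|\le C/b$, and (5.6) then gives $\sum_k\|w'D_k\|\le C$. Since $|R^{1/2}x|\le|w'x|+b|x|$,

$$\sum_k\|R^{1/2}D_k\|\le C.$$

By stationarity, each noise sample therefore contributes at most $C/n^2$ to $Ef(\bar X_n)$. By (A1), the responses to the different samples and to the initial condition are orthogonal. Q.E.D.

Theorems 1 and 4 can also be read for one fixed input of the form (A3), whose condition number is $N\asymp b^{-2}$. Start on $L$, with a fixed $\theta\notin L$. The averaged unprojected algorithm brings the root mean square coefficient error below $\operatorname{dist}(\theta,L)/2$ in $O(N)$ steps. With any nonrandom gains and weights, the projected algorithm needs at least of order $N\log N$ steps. For tails of order $x^{-p}$, it needs at least of order $N^{p/(p-1)}$ steps.

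## Conclusions

The agreement between the projected and unprojected rates at an interior optimum cannot be made uniform in the input covariance. For i.i.d. data, with gains and weights fixed in advance, projection changes the best worst-case error from $O(1/n)$ to the order $\varepsilon_n$ in (2.2). The loss is at least logarithmic for every noise law satisfying (A1), and it is polynomial for power tails. We have not determined whether gains which depend on the past can remove the logarithm for light tails. Gains which depend on the current sample are not covered.
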